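\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\Not}{\mathit{not}\ }
\newcommand{\var}{\mathit{var}}

\title{Canonical Logic Programs are Succinct for PARITY\\ but Not for All Propositional Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Canonical programs} (CP) are normal logic programs in which double negation is allowed. The main theorem of Shen and Zhao (2014) states that PARITY has no polynomial size canonical programs without new variables. We show that this theorem is false: $O(n^3)$ rules suffice. We then give a short proof of the separation it was meant to establish. For a fixed set $T$ of natural numbers, the strings whose number of 1's lies in $T$ have polynomial size canonical programs if and only if $T$ is ultimately periodic. All these problems have polynomial size \emph{propositional formulas} (PF), so taking $T$ to be the squares separates PF from CP. With a theorem of Lifschitz and Razborov, this shows that CP and PF are succinctly incomparable, assuming $\mathsf{P}\nsubseteq\mathsf{NC^1/poly}$. Our lower bound is superpolynomial; we do not prove an exponential one.
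\end{abstract}

\section{Introduction}
Logic programs under the answer set semantics \cite{GL} and propositional formulas (PF) both describe sets of truth assignments. One way to compare them is by \emph{succinctness} \cite{GKPS}, the cost of translating between them without new variables. Lifschitz and Razborov \cite{LR} showed that normal programs have no polynomial size translation into PF, assuming $\mathsf{P}\nsubseteq\mathsf{NC^1/poly}$.

Shen and Zhao \cite{SZ} asked the converse question for \emph{canonical programs} (CP), which can express every formula: \emph{is there a problem with small formulas but no small canonical programs?} Their main theorem \cite[Theorem 4.1]{SZ} says that PARITY is such a problem. The proof removes the loops of a PARITY program, views the result as a constant depth circuit, and applies PARITY${}\notin\mathsf{AC^0}$ \cite{FSS}.

That theorem cannot be given a simpler proof, because it is false. Under the definitions of \cite{SZ}, PARITY has canonical programs with $O(n^3)$ rules (Theorem \ref{thm:parity}).\footnote{A later article \cite{SZ24} announces an exponential lower bound for parity programs by random restrictions. We have not examined its definitions or proof. Theorem \ref{thm:parity} excludes such a bound for any class of programs containing CP.} The program derives the first, third, fifth, \ldots\ true variable, and derives the others only if it lands on the last one.

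The answer to the question is nevertheless \emph{yes}. We prove that the problem ``the number of 1's belongs to $T$'', for a fixed $T\subseteq\mathbb N$, has polynomial size canonical programs exactly when $T$ is ultimately periodic (Theorem \ref{thm:main}). Hence the problem SQUARE, where $T$ is the set of squares, separates PF from CP. This recovers the incomparability result \cite[Corollary 4.2]{SZ} with the same definitions and the same assumption $\mathsf{P}\nsubseteq\mathsf{NC^1/poly}$. It does not recover the exponential blowup announced in that paper.

The lower bound needs no program transformations, completion, loop formulas or circuit lower bounds. We pass to a set of variables on which every rule tests only boundedly many variables for truth. By Ramsey's theorem, the reason for rejecting a subset can be made to depend only on its size. The large rejected sizes then turn out to be the word lengths of a regular language.

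Several ingredients are familiar. Computing parity by walking along an order is standard in Datalog \cite{AHV}. Our witnesses are the complements of unfounded sets \cite{VRS,Lee}. Discarding wide conjunctions by a random restriction is as in \cite{FSS}. Lower bounds for symmetric functions that set most variables to $0$ and use a Ramsey argument go back to Hodes and Specker \cite{HS} and Pudl\'ak \cite{Pud}; see also \cite{BS}.

Section \ref{sec:background} fixes the notation. Section \ref{sec:upper} gives the small programs and locates the error in \cite{SZ}. Section \ref{sec:lower} proves the lower bound and the main results, and Section \ref{sec:discussion} treats other formalisms.

\section{Background}\label{sec:background}
\subsection{Canonical Programs}
We use the definitions of \cite{SZ}, which come from \cite{LTT,Lee}. A \emph{canonical program} $\Pi$ is a finite set of rules $H\leftarrow B$. The head $H$ is a variable or $\bot$. The body $B$ is a finite set of elements of the forms $\top$, $\bot$, $x$, $\Not x$ and $\Not\Not x$. Put
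\[
\var(B)=\{x: x\in B\},\qquad B^+=\var(B)\cup\{x:\Not\Not x\in B\},
\]
where $x$ ranges over variables. A set $I$ of variables satisfies $x$ and $\Not\Not x$ if $x\in I$, and satisfies $\Not x$ if $x\notin I$. It always satisfies $\top$ and never $\bot$. We write $I\models B$ if it satisfies all elements of $B$. Clearly,
\begin{equation}\label{eq:down}
I\models B\ \text{ and }\ B^+\subseteq J\subseteq I\quad\Longrightarrow\quad J\models B.
\end{equation}

A set is \emph{closed} under $\Pi$ if it contains the head of every rule whose body it satisfies; no set contains $\bot$. The \emph{reduct} $\Pi^I$ replaces each element $\Not x$ or $\Not\Not x$ by its truth value in $I$. The set $I$ is an \emph{answer set} of $\Pi$ if it is the least set closed under $\Pi^I$.

A \emph{witness against} $I$ is a proper subset $K\subsetneq I$ that is closed under $\Pi^I$. For such a subset, closure means that every rule $H\leftarrow B$ of $\Pi$ obeys
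\begin{equation}\label{eq:witness}
I\models B\ \text{ and }\ \var(B)\subseteq K\quad\Longrightarrow\quad H\in K.
\end{equation}
An intersection of sets closed under $\Pi^I$ is again closed. So $I$ is an answer set if and only if $I$ is closed under $\Pi$ and there is no witness against $I$.

\subsection{Problem Representation and Succinctness}
We identify binary strings of length $n$ with subsets of $V_n=\{x_1,\ldots,x_n\}$. The size $|\Pi|$ of a program is its number of rules. A rule over $V_n$ has $O(n)$ elements, so counting symbols would give the same notion of polynomial size.

\begin{definition}[Representation and Separation]
A sequence $\{\Pi_n\}$ of programs, with $\Pi_n$ over $V_n$, \emph{represents} a problem $L\subseteq\{0,1\}^*$ if the answer sets of $\Pi_n$ are exactly the strings of length $n$ in $L$. Poly-CP is the class of problems represented by programs of polynomial size. Poly-PF is defined likewise from formulas and their models. A problem in Poly-PF but not in Poly-CP \emph{separates PF from CP}. Two formalisms are \emph{succinctly incomparable} if each is separated from the other.
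\end{definition}

\subsection{The PARITY and SQUARE Problems}
For $T\subseteq\mathbb N=\{0,1,\ldots\}$, let $L_T$ consist of the strings whose number of 1's lies in $T$. The odd numbers give PARITY, and the perfect squares give SQUARE. The set $T$ is \emph{ultimately periodic} if for some $q\geq1$ we have $t\in T\Leftrightarrow t+q\in T$ for all large $t$. The squares are not, being an infinite set with unbounded gaps.

It is well known that every $L_T$ is in Poly-PF \cite{Weg}. Carry-save addition computes the binary digits of $x_1+\cdots+x_n$ in depth $O(\log n)$ with fan-in two, hence by polynomial size formulas. One then takes a disjunction over the at most $n+1$ admissible sums.

\section{Polynomial Size Programs for PARITY}\label{sec:upper}
\subsection{The Construction}
For $0\leq i\leq k\leq n$ and $D\subseteq\{x_{i+1},\ldots,x_k\}$, let
\[
E(i,k;D)=\{\Not\Not x: x\in D\}\cup\{\Not x: x\in\{x_{i+1},\ldots,x_k\}\setminus D\}.
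\]
This says that the true variables among $x_{i+1},\ldots,x_k$ are exactly those of $D$. Let $Q_n$ consist of the following rules, with indices in $\{1,\ldots,n\}$:
\begin{align}
x_i&\leftarrow E(0,i;\{x_i\}), \label{r:first}\\
x_k&\leftarrow x_i,\ E(i,k;\{x_j,x_k\}) &&(i<j<k), \label{r:step}\\
x_j&\leftarrow x_k,\ \Not\Not x_j,\ E(k,n;\emptyset) &&(j<k), \label{r:last}\\
\bot&\leftarrow E(0,n;\emptyset). \label{r:empty}
\end{align}

\begin{theorem}[PARITY$\in$Poly-CP]\label{thm:parity}
The answer sets of $Q_n$ are exactly the subsets of $V_n$ of odd size, and $|Q_n|=n+\binom n3+\binom n2+1$.
\end{theorem}
\begin{proof}
The count is immediate, and (\ref{r:empty}) rejects the empty set. Let $I=\{y_1,\ldots,y_t\}$ with $t\geq1$, listed by increasing index. Discard from $Q_n^I$ the rules with $\bot$ in the body, which include (\ref{r:empty}). Every rule of $Q_n$ with head $x$ contains $\Not\Not x$, so all remaining heads lie in $I$. Rules with a body variable outside $I$ therefore never fire. What is left of (\ref{r:first}), (\ref{r:step}) and (\ref{r:last}) is, respectively,
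\[
y_1\leftarrow\ ,\qquad y_{r+2}\leftarrow y_r\quad(1\leq r\leq t-2),\qquad y_r\leftarrow y_t\quad(1\leq r<t).
\]
The first two groups derive exactly the $y_r$ with $r$ odd. If $t$ is odd, these include $y_t$, and the third group derives the rest of $I$. If $t$ is even, the third group never fires, and $y_t$ is not derived.
\end{proof}

\subsection{Where Loop Removal Fails}
The rules of $Q_4$ whose bodies hold in the even string $1111$ are
\[
\begin{array}{ll}
x_1\leftarrow\Not\Not x_1, & x_3\leftarrow x_1,\ \Not\Not x_2,\ \Not\Not x_3,\\
x_j\leftarrow x_4,\ \Not\Not x_j\ \ (j=1,2,3),\quad & x_4\leftarrow x_2,\ \Not\Not x_3,\ \Not\Not x_4.
\end{array}
\]
Every variable heads one of them. The string is rejected only because $x_2$ and $x_4$ depend on each other.

None of these rules mentions all four variables, so the transformations in Propositions 4.1 and 4.3 of \cite{SZ} leave them unchanged. The proof of Proposition 4.4 then picks any rule $H\leftarrow B$ with $\var(B)\neq\emptyset$, replaces each $x\in\var(B)$ by $\Not\Not x$, and claims that the answer sets are preserved. Apply this to $x_2\leftarrow x_4,\Not\Not x_2$. Now $x_2$ is a fact of the reduct, $x_4$ follows, and $1111$ becomes an answer set.

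The faulty step is the inner induction in direction ($\Leftarrow$), case (ii), of that proof. Its hypothesis covers only variables of $\var(B)$, here $\{x_4\}$. It is applied to the variables $\var(B_2)$ of another rule, here $\{x_2\}$.

\subsection{Ultimately Periodic Sets}
The same construction works with longer steps. This extension is not needed for the separation.

\begin{proposition}\label{prop:periodic}
If $T$ is ultimately periodic, then $L_T\in$ Poly-CP.
\end{proposition}
\begin{proof}
Taking a large multiple of the period, choose $q\geq2$ with $t\in T\Leftrightarrow t+q\in T$ for all $t\geq q$. Use the rules (\ref{r:first}) and all rules
\begin{align*}
x_k&\leftarrow x_i,\ E(i,k;D) &&(i<k,\ x_k\in D,\ |D|=q),\\
x_j&\leftarrow x_k,\ \Not\Not x_j,\ E(k,n;D) &&(|D|+1\in T\cap[q,2q-1]).
\end{align*}
For each $D\subseteq V_n$ with $|D|<q$, add $x\leftarrow E(0,n;D)$ for all $x\in D$ if $|D|\in T$, and add $\bot\leftarrow E(0,n;D)$ otherwise. There are $O(n^{2q})$ rules in all.

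Let $I=\{y_1,\ldots,y_t\}$, listed by increasing index. No variable outside $I$ is derived in the reduct. If $t<q$, the added rules decide $I$ correctly. If $t\geq q$, they never fire. Then (\ref{r:first}) and the first displayed group derive the variables $y_{1+mq}$, which do not include $y_2$. The second group can fire from $y_{1+mq}$ exactly when $t-mq\in T\cap[q,2q-1]$, and in that case it derives all of $I$. Such an $m\geq0$ exists if and only if $t\in T$.
\end{proof}

\section{General Lower Bound for $L_T$ Programs}\label{sec:lower}
We use K\H{o}nig's lemma, basic facts about regular languages, and two classical results.
\begin{itemize}
\item \emph{Ramsey's theorem} \cite{Ram}, applied once for each $j\leq t$. For every $t$ there is an $s$ with the following property. If, for each $j\leq t$, the $j$-element subsets of an $s$-element set are coloured with $2^j$ colours, then inside some $t$-element subset the colour of a set depends only on its size.
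\item \emph{Higman's lemma} \cite{Hig}. Every set $W$ of words over a finite alphabet has a finite subset $W_0$ such that each word of $W$ contains a word of $W_0$ as a (not necessarily contiguous) subsequence. Hence the words that have a subsequence in $W$ form a regular language.
\end{itemize}

In Sections \ref{sec:thin} and \ref{sec:regular} we assume that $\{\Pi_n\}$ represents $L_T$, that $c\geq1$ is an integer \emph{belonging to $T$}, and that $|\Pi_n|\leq n^c$ for infinitely many $n$. We shall show that
\[
R=\{j>c: j\notin T\}
\]
is ultimately periodic.

\subsection{Thin Sets}\label{sec:thin}
Call $S\subseteq V_n$ \emph{thin} for $\Pi_n$ if every body $B$ of $\Pi_n$ with $B^+\subseteq S$ has $|B^+|\leq c$. Subsets of thin sets are thin.

\begin{lemma}\label{lem:thin}
(i) For every $s$, some $\Pi_n$ has a thin set of size $s$. (ii) There is a witness against every thin set $J$ with $|J|\in R$.
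\end{lemma}
\begin{proof}
(i) Take $n>s^{c+1}$ with $|\Pi_n|\leq n^c$. A random $s$-element subset of $V_n$ contains a given set of more than $c$ variables with probability at most $(s/n)^{c+1}$. So it fails to be thin with probability at most $n^c(s/n)^{c+1}<1$.

(ii) Since $J$ is not an answer set, it suffices to show that $J$ is closed under $\Pi_n$. Let $H\leftarrow B$ be a rule with $J\models B$. By thinness there is a set $J'$ of size $c$ with $B^+\subseteq J'\subseteq J$. It satisfies $B$ by (\ref{eq:down}), and it is an answer set because $c\in T$. Hence $H\in J'\subseteq J$.
\end{proof}

The \emph{pattern} of a subset $K$ of $J$ is the binary word of length $|J|$ whose $i$-th letter is $1$ exactly when the $i$-th variable of $J$, in order of index, belongs to $K$. The pattern of a witness contains a $0$.

\begin{lemma}\label{lem:uniform}
There are binary words $u_j$ $(j\in R)$, where $u_j$ has length $j$ and contains a $0$, with the following property. For every $t$, some $\Pi_n$ has a thin set $I$ of size $t$ such that against each $J\subseteq I$ with $|J|\in R$ there is a witness with pattern $u_{|J|}$.
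\end{lemma}
\begin{proof}
Call a family $(u_j)_{j\in R,\,j\leq t}$ \emph{$t$-good} if such a set $I$ of size $t$ exists for it. By Lemma \ref{lem:thin} we can take an arbitrarily large thin set, and colour each of its subsets with size in $R$ by the pattern of one witness against it. Ramsey's theorem then gives a $t$-good family.

For each $t$ there are only finitely many $t$-good families. Deleting a variable from $I$ shows that a $(t+1)$-good family restricts to a $t$-good one. By K\H{o}nig's lemma, there is one family $(u_j)_{j\in R}$ whose restriction to $j\leq t$ is $t$-good for every $t$.
\end{proof}

\subsection{A Regular Language of Patterns}\label{sec:regular}
A \emph{sketch} of a binary word is obtained by keeping exactly $c+1$ of its letters and replacing every other letter by $*$. Define
\begin{align*}
X&=\{\tau\in\{0,1,*\}^*:\text{some sketch of some $u_j$ is a subsequence of $\tau$}\},\\
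Y&=\{v\in\{0,1\}^*:|v|>c,\ \text{$v$ contains a $0$, and all sketches of $v$ lie in $X$}\}.
\end{align*}

\begin{lemma}[Main Lemma]\label{lem:main}
The language $Y$ is regular, and $R$ is the set of lengths of its words.
\end{lemma}
\begin{proof}
By Higman's lemma $X$ is regular. A nondeterministic finite automaton reading $v$ can guess a sketch and check that it lies outside $X$. Taking the complement and imposing the other two conditions shows that $Y$ is regular. Also $u_j\in Y$ for every $j\in R$.

It remains to exclude a word $v\in Y$ of length $t\in T$. Given such a word, take $\Pi_n$ and a set $I$ of size $t$ from Lemma \ref{lem:uniform}. Let $K\subsetneq I$ have pattern $v$. Since $I$ is an answer set, $K$ is not a witness against it. By (\ref{eq:witness}), some rule $H\leftarrow B$ has
\[
I\models B,\qquad \var(B)\subseteq K,\qquad H\notin K.
\]
Here $H\in I$ because $I$ is closed, and $|B^+|\leq c$ because $I$ is thin. Choose a set $P$ of size $c+1$ with $B^+\cup\{H\}\subseteq P\subseteq I$.

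Identify the positions of $v$ with the variables of $I$, and let $\tau$ be the sketch of $v$ that keeps the positions in $P$. As $\tau\in X$, some sketch $\sigma$ of some $u_j$ occurs in $\tau$ as a subsequence. Let $J\subseteq I$ be the set of positions of this occurrence, so $|J|=j$. Both $\sigma$ and $\tau$ have exactly $c+1$ letters other than $*$. Hence $P\subseteq J$, and the word $u_j$, written on the positions $J$, agrees with $v$ on $P$.

In other words, the witness $K'$ against $J$ with pattern $u_j$ satisfies $K'\cap P=K\cap P$. Thus $\var(B)\subseteq K'$ and $H\notin K'$. But $J\models B$ by (\ref{eq:down}). This contradicts (\ref{eq:witness}) for $J$ and $K'$.
\end{proof}

\subsection{The Main Results}
\begin{theorem}\label{thm:main}
Let $T\subseteq\mathbb N$. Then $L_T\in$ Poly-CP if and only if $T$ is ultimately periodic. Moreover, if $T$ is not ultimately periodic and $\{\Pi_n\}$ represents $L_T$, then for every $c$ we have $|\Pi_n|>n^c$ for all large $n$.
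\end{theorem}
\begin{proof}
Proposition \ref{prop:periodic} gives the upper bound. Suppose that $\{\Pi_n\}$ represents $L_T$ and that $|\Pi_n|\leq n^c$ for infinitely many $n$. If $T$ is finite, it is ultimately periodic. Otherwise increase $c$ to a positive element of $T$. By Lemma \ref{lem:main}, $R$ is the set of word lengths of a regular language, and is therefore ultimately periodic. Above $c$ the set $T$ is the complement of $R$, so $T$ is ultimately periodic too.
\end{proof}

\begin{corollary}[SQUARE$\notin$Poly-CP]\label{cor:square}
SQUARE separates PF from CP.
\end{corollary}

Lifschitz and Razborov \cite{LR} proved that if $\mathsf{P}\nsubseteq\mathsf{NC^1/poly}$, then some problem has polynomial size normal programs but no polynomial size formulas. Normal programs are canonical, so this is the opposite separation.

\begin{corollary}
If $\mathsf{P}\nsubseteq\mathsf{NC^1/poly}$, the formalisms CP and PF are succinctly incomparable.
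\end{corollary}

\section{Discussion and Some More Results}\label{sec:discussion}
The last step of the argument in \cite{SZ} is sound. A program without loops is equivalent to its completion, which is a constant depth circuit, so PARITY has no polynomial size \emph{loop-free} programs. Theorem \ref{thm:parity} thus shows that PARITY separates CP from its loop-free fragment. Loops let the true variables serve as working memory, since a variable can be tested by $\Not\Not$ before it has been derived.

Section 5 of \cite{SZ} also uses PARITY to separate three other formalisms from CP: programs with choice rules and cardinality constraints, definite causal theories, and two-valued programs. All three separations hold with SQUARE in its place. For the first, take the choice rule $\{x_1,\ldots,x_n\}\leftarrow$ and the constraint $\bot\leftarrow j\leq\{x_1,\ldots,x_n\}\leq j$ for each non-square $j\leq n$. The other two formalisms express any formula over $V_n$ with $O(n)$ additional rules, by the encodings in \cite[Sections 5.2 and 5.3]{SZ}. In each case Corollary \ref{cor:square} supplies the lower bound.

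\section{Conclusions}
PARITY has canonical programs with $O(n^3)$ rules, so it does not separate PF from CP. Every $L_T$ with $T$ not ultimately periodic does. Our proof uses Ramsey's theorem and compactness, and gives no explicit rate beyond $n^{\omega(1)}$. We leave open whether some problem with polynomial size formulas requires canonical programs of size $2^{n^{\Omega(1)}}$.

\end{document}
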